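\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Ergodicity and Class-Ergodicity of Balanced Asymmetric Chains: A Short Proof by Evolving Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear averaging algorithm on finitely many agents converges from every initialization exactly when its transition chain is class-ergodic, meaning that its backward products converge from every starting time. For chains within summable distance of a balanced asymmetric chain, Bolouki and Malham\'e showed that class-ergodicity is equivalent to absolute infinite flow over each island, and ergodicity to absolute infinite flow over the whole set of agents. We give a short, self-contained proof of both equivalences. Each column of a backward product is the expected indicator of a Morris--Peres evolving set. Balanced asymmetry and a gambler's-ruin estimate show that, on each island, this random set almost surely has finite flow and an eventually constant size. Absolute infinite flow then forces it to fill the island or to leave it. The class-ergodicity of self-confident, type-symmetric chains follows.
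\end{abstract}

\section{Introduction}

When agents repeatedly replace their states by weighted averages of the current states, the state vector obeys
\begin{equation}
  X(n+1)=A_nX(n),\qquad n\ge 0,
  \label{model}
\end{equation}
where the \textit{transition chain} $(A_n)$ consists of row stochastic matrices. Two basic questions are whether the states converge and whether their limits agree.

The model goes back to DeGroot \cite{DeGroot} and, with time-dependent weights, to Chatterjee and Seneta \cite{CS77}. Hendrickx and Tsitsiklis \cite{HT} proved convergence in continuous time when the influences in the two directions across every cut are comparable. Touri and Nedi\'c treated such weights in discrete time, with diagonal entries bounded away from zero \cite{TNprod}. They also introduced absolute infinite flow, and showed that it is necessary for ergodicity and, for doubly stochastic chains, sufficient \cite{TNback}. Bolouki and Malham\'e \cite{BM,BMproof} covered both discrete-time settings by characterizing ergodicity and class-ergodicity for $l_1$-approximations of balanced asymmetric chains.

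Their proof, given in \cite{BMproof}, sorts the states at every instant. It shows that geometrically weighted partial sums of the sorted states, corrected for the perturbation, are monotone, and it bounds their increments below in terms of all the gaps between consecutive states. Sorting also underlies the continuous-time arguments of \cite{HT,PC}. The proof then imports the necessity theorem of \cite{TNback}, and passes to islands by modifying the chain and invoking an approximation lemma from \cite{TNapprox}. A second approach \cite{BMds} applies Sonin's decomposition-separation theorem to chains with a uniformly positive absolute probability sequence. The existence of such a sequence is a further theorem; see \cite{TNprod,PFT}.

We follow a single random set of agents instead. Both hypotheses of the theorem concern sets of equal size, and they can be applied to this set as they stand. The work reduces to two one-step inequalities, (\ref{key}) and (\ref{drift}), which handle the perturbation and the islands as well. We need no analysis of the sorted states or their gaps, no modified chain, and no absolute probability sequence. The only outside facts used are monotone and bounded convergence and the first Borel--Cantelli lemma.

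The random set is the evolving set process of Morris and Peres \cite{MP}, a relative of the duals of Diaconis and Fill \cite{DF}, and identity (\ref{dual}) is a version of their Proposition 7. Time-dependent evolving sets were used to study transience and mixing in \cite{DHMP,PSS}. A different randomization of (\ref{model}), in which agents copy one another, was related to ergodicity in \cite{PVFT}. Our exponential potential is the classical one for gambler's ruin, and it plays the part of the geometric weights in \cite{HT,BMproof}. The contribution here is to observe that balanced asymmetry compares the probabilities that an evolving set shrinks and grows, and that absolute infinite flow can be applied to its sample paths.

Section II contains the definitions and two elementary lemmas. Section III proves Theorems 1--3 of \cite{BM}, with the same numbering. Section IV records consequences for known models, and Section V concludes.

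\subsection{Notations}

\begin{itemize}
\item $S=\{1,\ldots,s\}$ is the set of agents. For $Q\subseteq S$, we write $\bar Q=S\setminus Q$, and $\one_Q$ is the indicator vector of $Q$.
\item A chain is a sequence of $s\times s$ nonnegative matrices $A_n=(a_{ij}(n))$, $n\ge0$, with unit row sums.
\item $A(n,k)=A_{n-1}\cdots A_k$ for $n>k$, and $A(k,k)$ is the identity matrix.
\item $a_n(U,V)=\sum_{i\in U}\sum_{j\in V}a_{ij}(n)$, and $a_n(i,V)$ abbreviates $a_n(\{i\},V)$.
\item A maximum over the empty set is $0$.
\end{itemize}

\section{Notions and Terminology}

\subsection{Ergodicity and Class-Ergodicity}

\begin{definition}
A chain is \textit{class-ergodic} if $A(\infty,k)=\lim_{n\to\infty}A(n,k)$ exists for every $k\ge0$. It is \textit{ergodic} if, in addition, each of these limits has identical rows.
\end{definition}

These properties express unconditional multiple consensus and unconditional consensus in (\ref{model}), respectively.

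\begin{remark}
This is the definition of class-ergodicity in \cite{BMds}. The wording in \cite{BM} also asks for a block diagonal limit with identical rows in each block, and treats this as equivalent to convergence. That clause cannot be taken literally for every $k$. For example, let $A_0=\frac13\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ and let all later matrices be the identity. The balance and flow conditions of Theorem \ref{class} hold, but $A(\infty,0)=A_0$. The block structure that does hold is included in Theorem \ref{class}.
\end{remark}

\subsection{Absolute Infinite Flow}

The \textit{flow} from a set $Q$ at time $n$ to a set $R$ at time $n+1$ is
\[
  F_n(Q,R)=a_n(R,\bar Q)+a_n(\bar R,Q)=\|A_n\one_Q-\one_R\|_1 .
\]

\begin{definition}
A chain has \textit{absolute infinite flow over} $I\subseteq S$ if
\begin{equation}
  \sum_{n}\big[a_n(Q_{n+1},I\setminus Q_n)+a_n(I\setminus Q_{n+1},Q_n)\big]=\infty
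  \label{aif}
\end{equation}
for every sequence $(Q_n)$ of nonempty proper subsets of $I$ of a common size.
\end{definition}

For $I=S$ the summand is $F_n(Q_n,Q_{n+1})$, and we speak simply of absolute infinite flow. The condition is vacuous if $|I|=1$. Since finitely many terms do not affect divergence, it also covers sequences whose size is only eventually a constant strictly between $0$ and $|I|$.

Necessity will follow from a telescoping estimate of the kind behind the approximation arguments of \cite{TNapprox,TNback}.

\begin{lemma}\label{track}
For any chain, any sets $Q_m\subseteq S$, and $n\ge k$,
\[
  \|A(n,k)\one_{Q_k}-\one_{Q_n}\|_\infty\le\sum_{m=k}^{n-1}F_m(Q_m,Q_{m+1}).
\]
\end{lemma}

\begin{IEEEproof}
The vector on the left is the sum, over $k\le m<n$, of $A(n,m+1)(A_m\one_{Q_m}-\one_{Q_{m+1}})$. Stochastic matrices do not increase the norm $\|\cdot\|_\infty$, which is at most $\|\cdot\|_1$.
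\end{IEEEproof}

\subsection{Balanced Asymmetry and $l_1$-Approximation}

\begin{definition}
A chain $(B_n)$ is \textit{balanced asymmetric} if there is $M\ge1$ such that $b_n(R,\bar Q)\le M\,b_n(\bar R,Q)$ for all $n$ and all $Q,R\subseteq S$ of equal size. A chain $(A_n)$ is an \textit{$l_1$-approximation} of a chain $(B_n)$ if the numbers $d_n=\max_{i,j}|a_{ij}(n)-b_{ij}(n)|$ are summable.
\end{definition}

An $l_1$-approximation of a balanced asymmetric chain therefore satisfies
\begin{equation}
  a_n(R,\bar Q)\le M\,a_n(\bar R,Q)+\varepsilon_n
  \quad\text{if } |Q|=|R|,
  \label{bal}
\end{equation}
with the summable errors $\varepsilon_n=(M+1)s^2d_n$. We use the hypothesis only in this form.

\subsection{Strong Interaction Digraph and Islands}

The \textit{strong interaction digraph} $G_A$ has vertex set $S$, and an edge $(i,j)$ whenever $\sum_na_{ij}(n)=\infty$. Its strongly connected components are the \textit{islands}. The next argument is standard; compare \cite[Lemma 1]{HT}.

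\begin{lemma}\label{island}
If $(A_n)$ is an $l_1$-approximation of a balanced asymmetric chain, then $\sum_nF_n(I,I)<\infty$ for every island $I$.
\end{lemma}

\begin{IEEEproof}
Let $(i,j)$ be an edge, and let $V$ be the set of vertices reachable from $j$, including $j$. No edge leaves $V$. By (\ref{bal}) with $Q=R=\bar V$, no edge enters $V$ either, so $i\in V$. Hence no edge joins two different islands.
\end{IEEEproof}

The summand in (\ref{aif}) differs from $F_n(Q_n,Q_{n+1})$ by at most $F_n(I,I)$. Over an island of such a chain, (\ref{aif}) is thus equivalent to
\begin{equation}
  \sum_nF_n(Q_n,Q_{n+1})=\infty.
  \label{aif2}
\end{equation}

\section{Main Theorems}

We begin with ergodicity. Its sufficiency half is the one-island case of Theorem \ref{class}, which is then proved independently.

\subsection{Ergodicity Results}

\begin{theorem}\label{erg}
An $l_1$-approximation of a balanced asymmetric chain is ergodic if and only if it has absolute infinite flow.
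\end{theorem}

\begin{IEEEproof}
Suppose that a sequence $(Q_n)$ of nonempty proper subsets of $S$ has finite total flow. By Lemma \ref{track}, for $k$ large enough,
\begin{equation}
  \|A(n,k)\one_{Q_k}-\one_{Q_n}\|_\infty\le\tfrac13
  \quad\text{for all } n\ge k.
  \label{third}
\end{equation}
So $A(n,k)\one_{Q_k}$ always has an entry at least $2/3$ and an entry at most $1/3$, and the chain is not ergodic.

Conversely, assume absolute infinite flow. For an island $I$, the constant sequence $Q_n=I$ has finite flow by Lemma \ref{island}, so $I=S$. Theorem \ref{class} now gives ergodicity.
\end{IEEEproof}

\subsection{Class-Ergodicity Results}

\begin{theorem}\label{class}
An $l_1$-approximation $(A_n)$ of a balanced asymmetric chain is class-ergodic if and only if it has absolute infinite flow over each island. In that case, rows of $A(\infty,k)$ belonging to the same island are equal, and the entries joining different islands tend to $0$ as $k\to\infty$.
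\end{theorem}

\begin{IEEEproof}[Proof of sufficiency]
Fix a time $k$ and an agent $j$. Let $\theta_k,\theta_{k+1},\ldots$ be independent and uniform on $(0,1)$, and put
\[
  T_k=\{j\},\qquad T_{n+1}=\{i\in S: a_n(i,T_n)>\theta_n\}.
\]
Then $\E[\one_{T_{n+1}}\mid T_n]=A_n\one_{T_n}$, so by induction
\begin{equation}
  A(n,k)_{ij}=\Prob(i\in T_n).
  \label{dual}
\end{equation}
Fix an island $I$ and let $Q_n=T_n\cap I$. We show that, almost surely, $Q_n$ settles at $\emptyset$ or at $I$.

\textit{Step 1: Shrinking is controlled by growing.}
Let $R_n$ consist of the $|Q_n|$ agents of $I$ with the largest values of $a_n(i,T_n)$, with ties broken by index. The size of $Q_n$ increases exactly when some agent of $I\setminus R_n$ passes the threshold $\theta_n$. It decreases exactly when some agent of $R_n$ fails to pass it. Given $T_n$, these two events have probabilities
\[
  \alpha_n=\max_{i\in I\setminus R_n}a_n(i,T_n),\qquad
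  \beta_n=\max_{i\in R_n}a_n(i,\bar T_n).
\]
If neither occurs, then $Q_{n+1}=R_n$. Because $Q_n=T_n\cap I$,
\[
  \beta_n\le a_n(R_n,\bar Q_n),\quad
  a_n(\bar R_n,Q_n)\le s\alpha_n+a_n(\bar I,I).
\]
Write $f_n=F_n(Q_n,R_n)$. Applying (\ref{bal}) to the equal-sized sets $Q_n$ and $R_n$ gives
\begin{equation}
  \beta_n\le f_n\le K\alpha_n+\eta_n,
  \label{key}
\end{equation}
where $K=(M+1)s$ and $\eta_n=(M+1)a_n(\bar I,I)+\varepsilon_n$. The numbers $\eta_n$ are deterministic, and they are summable by Lemma \ref{island}.

\textit{Step 2: Gambler's ruin.}
Let $L=2K+1$ and $W_n=L^{|Q_n|}$, so that $1\le W_n\le L^s$. An increase in size adds at least $2KW_n$ to $W_n$, and a decrease removes at most $W_n$. By (\ref{key}),
\begin{equation}
\begin{aligned}
  \E[W_{n+1}-W_n\mid T_n]&\ge W_n(2K\alpha_n-\beta_n)\\
  &\ge W_n(f_n-2\eta_n)\\
  &\ge f_n-2L^s\eta_n .
\end{aligned}
\label{drift}
\end{equation}
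Taking expectations and summing over $n\ge k$, we obtain
\[
  \sum_n\E\beta_n\le\sum_n\E f_n\le L^s\Big(1+2\sum_n\eta_n\Big)<\infty .
\]

\textit{Step 3: Absorption.}
It follows that, almost surely, $\sum_nf_n<\infty$ and, by the Borel--Cantelli lemma, $|Q_n|$ decreases only finitely often. On such a sample path the bounded integer $|Q_n|$ is eventually constant. From then on $Q_{n+1}=R_n$, so $\sum_nF_n(Q_n,Q_{n+1})<\infty$. By absolute infinite flow in the form (\ref{aif2}), the final size must be $0$ or $|I|$.

This holds for every island, so almost surely $T_n$ is eventually equal to a random union of islands $T_\infty$. By (\ref{dual}) and bounded convergence,
\begin{equation}
  \lim_{n\to\infty}A(n,k)_{ij}=\Prob(i\in T_\infty),
  \label{limit}
\end{equation}
which depends on $i$ only through its island. Finally, for $j\in I$ and $i\notin I$, Lemma \ref{track} applied to the constant sequence $I$ bounds this limit by $\sum_{m\ge k}F_m(I,I)$, which tends to $0$ as $k\to\infty$.
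\end{IEEEproof}

\begin{IEEEproof}[Proof of necessity]
Let the chain be class-ergodic, and suppose that (\ref{aif2}) fails for nonempty proper subsets $Q_n$ of an island $I$. By Lemma \ref{track}, (\ref{third}) holds for some $k$. The vectors $A(n,k)\one_{Q_k}$ converge, so consecutive ones eventually differ by less than $1/3$ in every entry. Then $\|\one_{Q_{n+1}}-\one_{Q_n}\|_\infty<1$, so $Q_n$ is eventually a fixed set $Q$. Hence $\sum_nF_n(Q,Q)<\infty$, and no edge of $G_A$ leaves $Q$. This contradicts the strong connectivity of $I$.
\end{IEEEproof}

The flow condition is automatic in an important special case. A chain $(B_n)$ is \textit{self-confident} if $b_{ii}(n)\ge\delta$ for some $\delta>0$ and all $i,n$. It is \textit{type-symmetric} if $b_n(Q,\bar Q)\le M_0\,b_n(\bar Q,Q)$ for some constant $M_0$ and all $Q,n$.

\begin{theorem}\label{self}
Every $l_1$-approximation $(A_n)$ of a self-confident, type-symmetric chain $(B_n)$ is class-ergodic.
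\end{theorem}

\begin{IEEEproof}
If $Q\ne R$ have equal size, some agent lies in $Q\setminus R$, so $b_n(\bar R,Q)\ge\delta$, while $b_n(R,\bar Q)\le s$. Type-symmetry covers the case $Q=R$. Thus $(B_n)$ is balanced asymmetric with $M=\max\{M_0,s/\delta\}$.

For large $n$, all $a_{ii}(n)$ are at least $\delta/2$, so likewise $F_n(Q,R)\ge\delta/2$ for distinct sets of equal size. A sequence of equal-sized subsets of an island with finite flow is therefore eventually constant. No edge leaves its final value, which must then be empty or the whole island. Theorem \ref{class} applies.
\end{IEEEproof}

\section{Relationship to Known Models}

We recall from \cite{BM} how the theorems apply to three models. When the weights depend on the states, they are applied to the chain generated by the given trajectory.

\subsection{JLM Model and Finite Range Interactions}

Suppose that $a_{ij}(n)=w_{ij}(n)/\sum_lw_{il}(n)$, where $w_{ij}(n)=w_{ji}(n)\in[0,1]$ and $w_{ii}(n)=1$. This covers the JLM model on undirected graphs \cite{JLM} and the Krause model with a common interaction radius \cite{Krause}. Here $a_{ii}(n)\ge1/s$ and $a_{ij}(n)\le s\,a_{ji}(n)$, so the chain is self-confident and type-symmetric. By Theorems \ref{class} and \ref{self}, the states converge and their limits agree on each island. Unconditional consensus occurs exactly when there is one island.

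\subsection{The Cucker--Smale Model}

In the discrete-time model of \cite{CuckerSmale}, velocities are averaged with off-diagonal weights $\phi(\|X_i(n)-X_j(n)\|)$, where the $X_i$ are positions. If $0\le\phi<1/s$, the matrices are symmetric and stochastic, with diagonal entries at least $1/s$. Theorem \ref{self} shows that every velocity converges. The flocking criterion in terms of initial data in \cite[Theorem 5]{BM} is a separate result, which we do not revisit.

\section{Concluding Remarks}

The evolving set gives each hypothesis one task. Balanced asymmetry ensures that, up to summable errors, a chance to shrink comes with a comparable chance to grow. Since the size is bounded, it must settle, and the total flow is finite. Absolute infinite flow then prevents the set from settling on only part of an island. Under these two hypotheses, (\ref{limit}) also interprets the limit: the weight of agent $j$ in the final state of an island is the probability that the set started from $\{j\}$ eventually contains that island for good. The argument uses the finiteness of $S$ through the bound $L^s$, and it gives no rate of convergence.

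\end{document}
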